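# Vernier Weak Estimation: The Optimal Order of Steady-State Error for Two-Update Estimators in the Interior of the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stochastic Discretized Weak Estimator (SDWE) estimates a distribution on $r$ symbols by a random walk on the probability simplex, discretized with resolution $N$. It remembers only its current estimate and changes at most two components per observation. Its steady-state mean squared error has order $1/N$. We ask how accurate such a walk can be made by changing only its transition probabilities. For two symbols the order $1/N$ cannot be improved. For every fixed $r\ge3$, with independent observations whose symbol probabilities are at least a fixed $\alpha\in(0,1/r)$, we prove that the optimal worst-case steady-state error is

$$\Theta\!\left(\frac{(N\log N)^{1/(r-1)}}{N^{2}}\right).$$

The estimator attaining this order increments only the observed symbol, as the SDWE does. It reaches this accuracy from any state in time polynomial in $N$, although it adapts much more slowly than the SDWE. The lower bound holds for all two-update rules. Rules of the SDWE's form that keep its decoupling property, or its reversibility, cannot beat the order $1/N$.

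**Keywords:** *Weak Estimators, Learning Automata, Finite-Memory Estimation, Random Walks*

## 1 Introduction

A discretized estimator rounds its answer to a multiple of $1/N$, which costs a squared error of order $1/N^2$. If the rounded answer is also its entire memory, it pays a second price, because it has nowhere else to accumulate evidence. This paper determines the order of that price.

Our starting point is the SDWE of Yazidi, Oommen, Horn and Granmo [1]. On observing symbol $i$, it may add $1/N$ to the $i$-th component of its estimate and remove $1/N$ from another component. The probabilities are chosen so that each component is a Markov chain by itself. This *decoupling* reduces the multinomial problem to the binomial one, and gives the steady-state squared error $(1-\sum_i s_i^2)/N$ when the true probabilities are $s_1,\dots,s_r$.

It is natural to ask whether other probabilities would do better with the same states and moves. For two symbols they cannot improve the order. We show that for three or more symbols they can, provided that the $s_i$ are bounded away from zero. The optimal orders are as follows.

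| Symbols | SDWE | Best rule with the same states and moves |
|---|---|---|
| $2$ | $N^{-1}$ | $N^{-1}$ |
| $3$ | $N^{-1}$ | $N^{-3/2}(\log N)^{1/2}$ |
| $4$ | $N^{-1}$ | $N^{-5/3}(\log N)^{1/3}$ |
| fixed $r\ge3$ | $N^{-1}$ | $N^{-2}(N\log N)^{1/(r-1)}$ |

The rate thus *improves* as the number of unknown parameters grows. The reason is that a small cell of the simplex contains many states that report almost the same estimate, and these can serve as working memory.

Our estimator uses this memory as a caliper uses its vernier. It first measures the parameters finely, but only modulo a period, and then identifies the period by a coarse measurement. Many cells share each fine measurement. The coarse one takes about $\sqrt{N\log N}$ states per cell, and we prove that this many are necessary.

## 2 Related Work and State-of-the-Art

The binomial SDWE chain goes back to Samaniego [3], and the multinomial chain is also Ryabko's Imaginary Sliding Window [2]. Leighton and Rivest [4] proved that the minimax squared error of a time-invariant $n$-state estimator of a Bernoulli parameter has order $1/n$. Berg, Ordentlich and Shayevitz [5] attained this order deterministically by joining small hypothesis testers into a chain, a device that we also use. Jain and Tyagi [6] explained why $n$ states can test at scale $1/n$ but estimate only at scale $1/\sqrt n$. The field is surveyed in [7].

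Measuring fine digits before coarse ones is an old idea, familiar for instance from Kitaev's phase estimation [8]. Its closest use to ours is by Wu, Wang and Deng [9], who obtain minimax rates for streaming Gaussian mean estimation with modular counters. Their machines have a public clock, may jump between arbitrary states, and may decode the state arbitrarily. None of this is available here. We know of no earlier rule with the states and moves of the SDWE that improves on the order $1/N$.

Our lower bound builds on the argument of Hellman and Cover [10], which balances stationary flows across a cut. We apply it to many hypotheses at once and combine it with the geometry of the lattice.

### 2.1 Contributions of the Paper

For a fixed alphabet, and probabilities bounded away from zero, we prove the following.

- Decoupled or reversible rules of the SDWE's form have error $\Omega(1/N)$ (Theorem 1).
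- For $r\ge3$, a rule of the SDWE's form attains error $O((N\log N)^{1/(r-1)}/N^2)$ within polynomially many observations (Theorem 2).
- For $r\ge3$, no two-update rule has a smaller order of error, even if it may increment a symbol other than the observed one (Theorem 3).

## 3 Two-Update Estimators and a Direct Attempt

### 3.1 Definitions

Fix $r\ge2$ and $0<\alpha<1/r$, and put $d=r-1$. The observations are independent, with distribution $S=[s_1,\dots,s_r]^T$ in

$$\Sigma_\alpha=\Big\{S:\ \sum_i s_i=1,\ s_i\ge\alpha\text{ for all }i\Big\}.$$

Throughout, $N$ is sufficiently large. The positive constants $c,C$, and all implied constants, depend only on $r$ and $\alpha$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the $\ell_1$ norm.

The state $z(t)$ is a vector of $r$ nonnegative integers with sum $N$, and the estimate is $P(t)=z(t)/N$. A **two-update estimator** consists of stochastic matrices $H_1,\dots,H_r$ on these states, where $H_i$ is applied when symbol $i$ is observed. Each transition either keeps the state or adds some $e_j-e_l$ to it.

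The estimator is of **SDWE type** if the only moves allowed under $H_i$ are $z\to z+e_i-e_l$. The SDWE itself makes this move with probability $z_l/N$. As usual, the fixed transition table is not counted as memory.

Under $S$ the transition matrix is $H_S=\sum_i s_iH_i$. Its graph of possible transitions is the same for all $S\in\Sigma_\alpha$. The **risk** is

$$R=\sup_{S\in\Sigma_\alpha}\ \sup_{\pi:\ \pi H_S=\pi}\ \sum_z\pi(z)\,\|z/N-S\|^2 ,$$

where $\pi$ ranges over probability distributions. This is the long-run average error from the worst initial state. It is the appropriate criterion for a weak estimator, which must recover from wherever an earlier environment has left it.

### 3.2 The Direct Solution

The obvious approach is to retune the SDWE while keeping the structure that makes it easy to analyze. This cannot improve the order.

**Theorem 1** *An estimator of SDWE type has $R\ge c/N$ if either of the following holds for all $S\in\Sigma_\alpha$:*

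*(a) $z_1$ is decoupled, in that it increases with probability $s_1a(z_1)$ and decreases with probability $(1-s_1)b(z_1)$, for fixed functions $a,b$;*

*(b) $H_S$ is reversible on a fixed closed communicating class.*

**Proof:** Work on a closed communicating class, in case (b) the given one. Let $S(\theta)$ be proportional to $[e^\theta,1,\dots,1]^T$ for $0\le\theta\le\theta_0$, with $\theta_0>0$ so small that $S(\theta)\in\Sigma_\alpha$.

In case (a), $z_1$ is a birth-death chain with stationary weights $w(j)(s_1/(1-s_1))^j$. In case (b), detailed balance gives stationary weights $w(z)\prod_i s_i^{z_i}$. In both cases $w$ is independent of $S$, so the law of $z_1$ is proportional to $\tilde w(j)e^{\theta j}$ for fixed weights $\tilde w$. Hence

$$\frac{d}{d\theta}E[z_1]=\operatorname{Var}[z_1]\le N^2R .$$

Integrating, and using $|E[z_1]/N-s_1|\le\sqrt R$, we get $s_1(\theta_0)-s_1(0)\le2\sqrt R+\theta_0NR$. The left side is a positive constant, and the claim follows. ∎

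**Remark:** For $r=2$, every estimator of SDWE type satisfies (a). From now on $r\ge3$, so that $d\ge2$.

## 4 Design of the Vernier Estimator

**Theorem 2** *Let $r\ge3$. There is an estimator of SDWE type such that, for every $S\in\Sigma_\alpha$, every initial state and every $t\ge N^C$,*

$$E\|P(t)-S\|^2\le C\,\frac{(N\log N)^{1/d}}{N^2}.$$

*In particular, its risk obeys the same bound.*

We first build the estimator in a more permissive model, and convert it to SDWE type in Section 4.5.

### 4.1 Grid Machines and Comparators

Let $G_M=\{y\in\mathbb Z_{\ge0}^d:|y|\le M\}$, where $M$ is large. A **grid machine** is an irreducible continuous-time Markov chain on a subset of $G_M$, with jumps $\pm e_j$ and rates

$$q_S(y,y')=\sum_{i=1}^r q_i(y,y')\,s_i,\qquad 0\le q_i(y,y')\le1 .$$

It estimates $(s_1,\dots,s_d)$ by $y/M$. The rates $s_i$ and $1-s_i$ are available, as is any constant in $[0,1]$.

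Let $v$ be one of the quantities $s_i$ or $1-s_i$, and let $u\in(0,1]$ be a constant. The **comparator** $\mathrm{Cmp}(v,u,n)$ is a walk on $2n+1$ consecutive sites. It starts in the middle, and moves forward at rate $v$ and backward at rate $u$. It answers *yes* if it reaches the front end first, and *no* otherwise. This is essentially the naive walk that [1, Section 4.2] discards because it drifts to a boundary.

By the gambler's ruin formula, $\Pr[\text{yes}]=v^n/(v^n+u^n)$. Since $u,v\le1$,

$$\Pr[\text{yes}]\le\min\{\tfrac12,e^{-n(u-v)}\}\ \text{ if }v\le u,\qquad \Pr[\text{no}]\le\min\{\tfrac12,e^{-n(v-u)}\}\ \text{ if }v\ge u. \tag{1}$$

From any of its sites, the comparator finishes after $O(n^2)$ jumps on average.

We place comparators on a **track** of five parallel lanes, numbered $-2,\dots,2$. A comparator occupies rows $0,\dots,2n+1$, and is laid out as follows for a chosen sign $\sigma=\pm1$.

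- The walker arrives in lane $0$ at row $0$. It steps to lane $\sigma$, advances to row $n+1$, and steps back to lane $0$.
- The random walk takes place in lane $0$, on rows $1,\dots,2n+1$.
- From row $2n+1$ (*yes*) the walker continues along lane $0$.
- From row $1$ (*no*) it moves sideways, through lane $-\sigma$, into lane $-2\sigma$.

A *no* can therefore be sent to either outer lane. Here and below, every move whose rate is not specified is one-way and has rate $1$.

### 4.2 Dividing the Simplex into Strips

For a positive multiple $k$ of $10\cdot2^d$, put

$$m=\frac{k^{d-1}}{10\cdot2^{d-1}},\qquad W=\frac{mk}{2},\qquad \varepsilon=\frac kM .$$

Then $m$ is an even integer. Take the least such $k$ for which

$$W^2\ge18\,d(d+2)\,M\log M. \tag{2}$$

Thus $W=\Theta(\sqrt{M\log M})$ and $\varepsilon^2=\Theta((M\log M)^{1/d}/M^2)$.

The **cell** of $a\in\mathbb Z^d$ is $ka+[0,k)^d$, and its **class** is $a\bmod m$. Call $a$ a **candidate** if $\varepsilon a_i\ge\alpha/2$ for all $i$ and $\varepsilon|a|\le1-\alpha/2$.

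We regard the last coordinate as height. A **strip** consists of ten disjoint lattice paths, its lanes, which travel side by side along a sequence of vertical **runs**. Within a run, the ten sites at a given height form a **row**, in which consecutive lanes are adjacent. Between runs, each lane continues on its own path.

**Lemma 1** *$G_M$ contains pairwise disjoint strips, one for each class, and a connected set disjoint from them, called the hub, such that:*

*(i) every site in the first row of a strip has a neighbor in the hub;*

*(ii) every strip has at least $cM/W$ runs of length at least $M/3$;*

*(iii) for each candidate $a$, the strip of its class has a row in the cell of $a$, at height $ka_d$, and at least $2W$ rows from the ends of its run.*

**Proof:** Let $L=\lfloor M/W\rfloor-d-3$ and $D_n(L)=\{b\in\mathbb Z^n_{\ge0}:|b|\le L\}$.

*A guiding path.* We claim that $D_n(L)$ contains a self-avoiding lattice path visiting all of $D_n(L-1)$. This is clear for $n=1$. Suppose $v_1,v_2,\dots$ is such a path in dimension $n-1$. Climb above $v_{2j-1}$ from height $0$ to height $L-\max(|v_{2j-1}|,|v_{2j}|)$, cross over, descend to $v_{2j}$, and step to $v_{2j+1}$. Above an unpaired last vertex $v$, climb to $L-|v|$. Every $v_j$ is covered up to height at least $L-1-|v_j|$, which proves the claim. Let $b^1,b^2,\dots$ be the path for $n=d-1$.

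*Strands.* Column $b$ consists of the points whose first $d-1$ coordinates lie in $Wb+[0,W)^{d-1}$. Define a folding map $f$ on integers, with period $2W$, by $f(x)=x$ for $0\le x<W$ and $f(x)=2W-1-x$ for $W\le x<2W$. Apply it coordinatewise.

For each $\tau\in\{0,\dots,W-1\}^{d-1}$, every column contains exactly one vertical line whose horizontal position folds to $\tau$. In each column $b$ on the guiding path, strand $\tau$ follows this line over the heights $W\le y_d<W(L+2-|b|)$.

We join consecutive columns $b,b'$ alternately at the top and at the bottom, beginning at the top. Number the layers on each side of their common wall by $\ell=0,\dots,W-1$, starting from the wall. Because of the folding, a strand has the same $\ell$ on both sides. At a top join it crosses at height $W(L+2-\min(|b|,|b'|))+\ell$, and at a bottom join it crosses at height $W-1-\ell$.

These turns are nested, so the strands are disjoint. Every site used has $|y|<W(L+d+3)\le M$. The hub is the layer at height $W-1$ in column $b^1$, which gives (i). At least $L/2$ columns have $|b|\le L/2$, and their runs have length at least $WL/2\ge M/3$. This gives (ii).

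*Assignment to classes.* Divide $[0,W)^{d-1}$ into cubes of side $k$. The horizontal projections of all cells in one class fold onto the same cube, and each cube arises from exactly $2^{d-1}m$ classes. The strands of a cube can be grouped into $k^{d-1}/10=2^{d-1}m$ strips, each consisting of ten strands consecutive in the first coordinate. Give one to each of these classes.

Finally, the cell of a candidate $a$ lies in a column $b$ with $W|b|+ka_d\le(1-\alpha/2)M$, and $ka_d\ge\alpha M/2$. Since $W=o(M)$, this column is on the guiding path and (iii) holds. ∎

### 4.3 The Transitions

Split each strip into an **outbound** and an **inbound** track, with lane $2$ of the outbound track next to the inbound one. The **entrance** is the outbound lane-$0$ site in the first row. Join it to its neighbor in the hub, and join all pairs of neighboring hub sites, with rate $1$ in both directions.

From the entrance, the walker also starts along the outbound track at rate $1$. It then makes a **tour**, which ends at the same entrance. For the class $\chi$, the tour has two parts.

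**The fine measurement.** Let $n_1=\lceil1/\varepsilon\rceil$. On the outbound track, lane $-2$ is the *reject lane*. It runs back to the first row, and along that row to the entrance. Lane $2$ is the *accept lane*, and runs forward.

There are $d$ stages. Stage $i$ takes the integers $j\equiv\chi_i\pmod m$ with $\alpha/2\le j\varepsilon\le1-\alpha/2$ in increasing order. For each of them it runs:

1. $\mathrm{Cmp}(s_i,\ j\varepsilon,\ n_1)$, whose *no* leads to the reject lane;
2. $\mathrm{Cmp}(s_i,\ (j+1)\varepsilon,\ n_1)$, whose *no* leads to the accept lane.

In the row after the last comparator of a stage, lane $0$ is diverted into the reject lane. In the following row, the accept lane is diverted into lane $0$. After stage $d$, lane $0$ continues to the last row of the strip, and crosses there to lane $0$ of the inbound track.

The stages contain $O(M/W)$ comparators of $O(M/k)$ rows each. Each long run in Lemma 1(ii) has room for $ck$ of them. Since $k\to\infty$, they all fit, with the first and last rows left free.

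**The coarse measurement.** Lane $0$ of the inbound track runs back to the first row, and along that row to the entrance. For each candidate $a$ of class $\chi$, its site in the row given by Lemma 1(iii) is the **rest site** $y_a$. The walker leaves $y_a$ at the small rate $M^{-d-3}$.

Let $n_2=\lfloor W/(8d)\rfloor$ and $\gamma=m\varepsilon/4=W/(2M)$. In the $W$ rows before $y_a$, place the $2d$ comparators

$$\mathrm{Cmp}(s_i,\ a_i\varepsilon-\gamma,\ n_2),\qquad \mathrm{Cmp}(1-s_i,\ 1-a_i\varepsilon-\gamma,\ n_2),\qquad i=1,\dots,d .$$

Every *no* leads to one outer lane, which rejoins lane $0$ one row after $y_a$. These comparators fit because $2d(2n_2+2)\le W$, and because rest sites in the same run are at least $2W$ rows apart.

We retain only the sites reachable from the hub. Each of them leads back to the hub, so the result is a grid machine.

### 4.4 The Stationary Error

**Lemma 2** *For every $S\in\Sigma_\alpha$, this machine has stationary mean squared error at most $C\varepsilon^2$. From any site, it reaches a fixed hub site after at most $M^C$ jumps on average.*

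**Proof:** A tour ends where it began. The chain watched only on the hub and the entrances therefore has symmetric rates, and we may normalize the stationary measure to be $1$ on each of these sites. The weight of any other site is then the mean time spent there during one tour of its strip.

Every comparator has $n\le M$, so the mean number of jumps in a tour is at most $CM$ times the size of the strip. All sites other than rest sites have total jump rate at least $\alpha$. Their combined weight is thus $O(M^{d+1})$.

The weight of $y_a$ is $M^{d+3}g(a)$, where $g(a)$ is the probability that a tour visits it. We have

$$g(a)=Q(a)\prod_{i=1}^dF_i(a_i).$$

Here $F_i(a_i)$ is the probability that stage $i$ accepts for the residue $a_i\bmod m$, and $Q(a)$ is the probability that all $2d$ coarse comparators of $a$ answer *yes*. Let $a_i^*=\lfloor s_i/\varepsilon\rfloor$, so that $a^*$ is a candidate. We apply (1) in three cases.

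*The correct candidate.* In stage $i$, the comparators with $j<a_i^*$ all answer *yes*, except with probability at most $2\sum_{l\ge1}e^{1-lm}\le1/2$. The pair with $j=a_i^*$ then answers *yes* and *no* with probability at least $1/4$. Since $\gamma\ge\varepsilon$, each coarse comparator answers *yes* with probability at least $1/2$. Hence

$$g(a^*)\ge32^{-d}. \tag{3}$$

*Nearby candidates.* The pair indexed by $j$ accepts with probability at most $e^{1-|j-a_i^*|}$. If $|a_i-a_i^*|\le m/2$, summing over $j\equiv a_i\pmod m$ gives $F_i(a_i)\le Ce^{-|a_i-a_i^*|}$. When this holds for every $i$,

$$g(a)\le Ce^{-|a-a^*|}. \tag{4}$$

*Distant candidates.* Otherwise $|a_i\varepsilon-s_i|\ge m\varepsilon/2=2\gamma$ for some $i$. One coarse comparator then has $u-v\ge\gamma$. By (2),

$$g(a)\le e^{-n_2\gamma}\le e^{-W^2/(18dM)}\le M^{-d-2}. \tag{5}$$

There are at most $M^d$ candidates, and the error at $y_a$ is at most $C\varepsilon(1+|a-a^*|)$. Dividing all weights by $M^{d+3}$ and using (3)–(5), we bound the mean squared error by

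$$C\Big(\varepsilon^2\sum_{a\in\mathbb Z^d}(1+|a-a^*|)^2e^{-|a-a^*|}+M^{-2}\Big)\le C\varepsilon^2 .$$

For the second claim, finishing a tour from any site takes $O(M^{d+1})$ jumps on average. The watched chain is a simple random walk on a connected graph of polynomial size, so its hitting times are polynomial. Between two of its steps there are $O(1)$ tours on average. ∎

### 4.5 Conversion to Updates of SDWE Type

Identify the states of the estimator with $G_N$ by dropping $z_r$. An estimator of SDWE type may take the step $+e_i$ on symbol $i\le d$, and any step $-e_j$ on symbol $r$. We call this symbol the **label** of the step. The next lemma removes the link between the direction of a jump and the symbol that triggers it.

**Lemma 3** *There is an integer $B=B(r)$ and a $B\mathbb Z^d$-periodic directed subgraph of the lattice $\mathbb Z^d$ consisting of:*

- *a simple directed cycle, the loop of $y$, inside each block $By+[0,B]^d$;*
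- *for each ordered pair of neighbors $y,y'$ and each symbol $i$, a simple directed path, the wire $(y,y',i)$, from the loop of $y$ to the loop of $y'$ within their two blocks.*

*Wires are mutually disjoint and meet loops only at their endpoints. At the initial vertex of the wire $(y,y',i)$, the wire's step has label $i$ and the loop's step has label $r$.*

**Proof:** Draw a circle in the unit cube, parallel to the $(e_1,e_2)$ plane and oriented counterclockwise. Mark $2r$ rational points inside each face, matching on opposite faces, with $r$ for each direction of crossing. Join them to the circle by disjoint arcs. For $d=2$ this is done outside the circle, in cyclic order. For $d\ge3$ there is no obstruction.

Three arcs meet where a wire leaves: the wire, the outgoing part of the loop, and the incoming part of the loop. Bend them near that point so that they emanate from it, respectively, in the directions

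$$(e_i,\,-e_1,\,-e_2)\ \text{ if } i\le d,\qquad(-e_1,\,-e_2,\,e_1)\ \text{ if } i=r .$$

The labels are then as required. For $d=2$, each triple is in counterclockwise order, as the three arcs already were, so the bending creates no crossing.

Replace the remaining portions of these finitely many arcs by nearby disjoint axis-parallel polygonal arcs, with all corners and junctions rational. Multiply by a common denominator $B$, and repeat periodically. ∎

**Proof of Theorem 2:** Put $M=\lfloor N/B\rfloor-d$, so that the block of every $y\in G_M$ lies in $G_N$. Take the machine of Lemma 2. Keep the loops of its sites and the wires with $q_i(y,y')>0$. For a small $\delta\in(0,1)$, define the estimator as follows.

- The first step of the wire $(y,y',i)$ is taken with probability $\delta q_i(y,y')/4$ when symbol $i$ is observed.
- Every other retained step is taken with probability $1/4$ when its label is observed.
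- A state outside the retained graph takes a fixed step along a shortest path to that graph, with probability $1/4$ when its label is observed.
- Otherwise the state is unchanged.

This estimator is of SDWE type. It has a single closed class, and it stays in place with probability at least $1/2$.

*Stationary error.* Let $q_S(y)=\sum_{y'}q_S(y,y')$. On reaching the start of the wire $(y,y',i)$, the walker takes it with probability

$$\frac{\delta q_i(y,y')s_i}{s_r+\delta q_i(y,y')s_i}=(1+O(\delta))\,\frac{\delta q_i(y,y')s_i}{s_r}.$$

Loops and wires have bounded length. So, wherever the walker enters the loop of $y$, it leaves by this wire with probability

$$(1+O(\delta))\,\frac{q_i(y,y')s_i}{q_S(y)}. \tag{6}$$

The mean time from entering a wire into $y$ until entering the next wire is $\Theta(1/(\delta q_S(y)))$.

The successive wires form a Markov chain. Call the chain obtained by deleting the factor $1+O(\delta)$ in (6) the *ideal* one. Its stationary weights are $\pi(y)q_i(y,y')s_i$, where $\pi$ is the stationary law of the grid machine.

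Let $J=M^C$ be the bound on jumps in Lemma 2, and let $K$ be the number of wires. Choose $\delta$ to be an inverse power of $N$ so small that any product of at most $K+2J+1$ of the factors $1+O(\delta)$ lies in $[1/2,2]$.

We use the Markov chain tree theorem [4]. It states that the stationary probability of a state of a finite irreducible chain is proportional to the sum, over spanning trees directed toward that state, of the products of their transition probabilities. The actual and ideal wire chains therefore have stationary laws within a factor of $4$.

The ideal weights of the wires into $y$ sum to $\pi(y)q_S(y)$. Multiplying by the mean times above, the long-run fraction of time spent on these wires or on the loop of $y$ is $\Theta(\pi(y))$. During this time, the first $d$ components of $P(t)$ are within $O(1/N)$ of $y/M$. The error in the last component is at most the sum of the other errors. By Lemma 2, the stationary mean squared error is $O(\varepsilon^2)$.

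*Convergence.* Let $o$ be a vertex on the loop of the fixed hub site. From any wire, the ideal chain reaches that loop within $2J+1$ jumps with probability at least $1/2$. The actual chain does so with probability at least $1/4$, and then passes $o$ with probability $1-O(\delta)$.

Each jump takes mean time $O(M^{d+3}/\delta)$, and any state reaches the retained graph in mean time $O(N)$. Hence the hitting time $\tau$ of $o$ has mean at most $N^{C_1}$ from every state, for a constant $C_1$.

Let $h(z)$ be $\|z/N-S\|^2$ minus its stationary mean, and put $\phi(z)=E_z\sum_{t<\tau}h(z(t))$. Then $|\phi|\le2N^{C_1}$ and $\phi-H_S\phi=h$, so

$$E\,h(z(t))=E\,\phi(z(t))-E\,\phi(z(t+1)).$$

We can write $H_S=(I+H')/2$ with $H'$ stochastic. The total variation distance between the laws of $z(t)$ and $z(t+1)$ is thus at most that between $\mathrm{Bin}(t,\frac12)$ and $\mathrm{Bin}(t+1,\frac12)$, which is $O(t^{-1/2})$. Consequently $|E\,h(z(t))|=O(N^{-2})$ for $t\ge N^{2C_1+4}$. This proves Theorem 2. ∎

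## 5 The Lower Bound for All Two-Update Estimators

We now show that, on average, each distinguishable value of $S$ needs order $\sqrt{N\log N}$ states of its own.

**Theorem 3** *Let $r\ge3$. Every two-update estimator has risk*

$$R\ge c\,\frac{(N\log N)^{1/d}}{N^2}.$$

**Proof:** Clearly $R>0$. Since $d\ge2$, we may assume that $R\le N^{-4/3}$. Fix a closed communicating class $V$, and let $\pi_S$ be the stationary law of $H_S$ on it. For $S,S'\in\Sigma_\alpha$ we have $s_i'/s_i\le e^{\|S-S'\|/\alpha}$, and so, entrywise,

$$H_{S'}\le e^{\|S-S'\|/\alpha}H_S. \tag{7}$$

*A starting state.* Put $\eta=8\sqrt R$. Let $\mathcal G$ be a maximal subset of $\Sigma_\alpha$ with mutual distances at least $\eta$. It has at least $c\eta^{-d}$ points. For $S\in\mathcal G$, the sets

$$U_S=\{z\in V:\|z/N-S\|<\eta/2\}$$

are disjoint, and $\pi_S(U_S)\ge1/2$ by Markov's inequality. All sums over parameters below range over $\mathcal G$.

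If $z\in U_S$ and $S'\ne S$, then $\|z/N-S'\|\ge\|S-S'\|/2$. Hence $\sum_{S\ne S'}\|S-S'\|^2\pi_{S'}(U_S)\le4R$ for each $S'$. Summing over $S'$, we find that at least half of the points $S$ satisfy

$$\sum_{S'\ne S}\|S-S'\|^2\,\pi_{S'}(U_S)\le8R. \tag{8}$$

Call these points *good*. Fix a good $S$, and define

$$w_t(\rho)=\frac{\rho^2e^{-2t\rho/\alpha}}{16R},\qquad \Lambda_t(z)=\sum_{S'\ne S}w_t(\|S-S'\|)\,\frac{\pi_{S'}(z)}{\pi_S(z)} .$$

By (8), $\sum_{z\in U_S}\pi_S(z)\Lambda_0(z)\le1/2\le\pi_S(U_S)$. So some $z_0\in U_S$ has $\Lambda_0(z_0)\le1$.

*Growing a connected set.* Suppose that $\emptyset\ne A\subsetneq V$ and $\Lambda_t\le1$ on $A$. Write $A^c=V\setminus A$. Under each $S'$, the stationary flow into $A$ equals the flow out of it. Applying (7) to both flows gives

$$\sum_{y\in A^c}\pi_{S'}(y)H_S(y,A)\le e^{2\|S-S'\|/\alpha}\sum_{z\in A}\pi_{S'}(z)H_S(z,A^c).$$

Multiply by $w_{t+1}(\|S-S'\|)$ and sum over $S'\ne S$. This yields

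$$\begin{aligned}\sum_{y\in A^c}\pi_S(y)H_S(y,A)\,\Lambda_{t+1}(y)&\le\sum_{z\in A}\pi_S(z)H_S(z,A^c)\,\Lambda_t(z)\\&\le\sum_{z\in A}\pi_S(z)H_S(z,A^c)=\sum_{y\in A^c}\pi_S(y)H_S(y,A).\end{aligned}$$

The last sum is positive. Hence some $y\in A^c$ with a transition into $A$ has $\Lambda_{t+1}(y)\le1$. Since $\Lambda_{t+1}\le\Lambda_t$, we get $\Lambda_{t+1}\le1$ on $A\cup\{y\}$.

Starting from $\{z_0\}$, repeat this step

$$T=\Big\lfloor\sqrt{\tfrac{\alpha}{24}\,N\log N}\Big\rfloor$$

times. A transition moves the estimate by at most $\sqrt2/N$, and $\eta\le8N^{-2/3}\le T/N$. Every state obtained therefore satisfies $\|z/N-S\|\le2T/N$.

The process cannot exhaust $V$, because $V$ meets every $U_{S'}$ and $\mathcal G$ has diameter at least $c$, whereas $T/N\to0$. We obtain a set $A_S$ of $T+1$ states on which $\Lambda_T\le1$.

*The sets are disjoint.* Suppose that $z\in A_S\cap A_{S'}$ for distinct good points, and let $\rho=\|S-S'\|$. Then $\eta\le\rho\le4T/N$. Moreover,

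$$w_T(\rho)\,\pi_{S'}(z)\le\pi_S(z)\quad\text{and}\quad w_T(\rho)\,\pi_S(z)\le\pi_{S'}(z),$$

which forces $w_T(\rho)\le1$. On the other hand, $T\eta\to0$, so for large $N$,

$$w_T(\eta)=4e^{-2T\eta/\alpha}>1,\qquad w_T(4T/N)=\frac{T^2}{N^2R}\,e^{-8T^2/(\alpha N)}\ge\frac{T^2}{N}>1 .$$

The second estimate uses $R\le N^{-4/3}$ and $8T^2/(\alpha N)\le\frac13\log N$. Since $\log w_T$ is concave, $w_T>1$ throughout $[\eta,4T/N]$. This is a contradiction.

There are at most $(N+1)^d$ states, so $cT\eta^{-d}\le(N+1)^d$. Hence $R=\eta^2/64\ge cT^{2/d}/N^2$, as claimed. ∎

**Remarks:**

- The two proofs rest on the same balance. With $T$ states, one can give odds of order $e^{\Theta(T\rho)}$ against a parameter at distance $\rho$. A connected set of $T$ states extends over a distance $O(T/N)$. The squared loss requires polynomial odds at that distance, which gives $T^2/N=\Theta(\log N)$.
- The restriction to the interior cannot be dropped for estimators of SDWE type. If only two symbols occur, the corresponding edge of the simplex is closed under the updates. Theorem 1 with $r=2$ then gives worst-case error $\Omega(1/N)$.
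- The gain is in steady-state accuracy at a given resolution. The SDWE is exactly unbiased, and its mean adapts on the time scale $N$. We claim neither property for the vernier estimator. Its constants are large, and its convergence exponent has not been optimized.

## 6 Conclusion

We have determined, up to constants, the best steady-state accuracy of an estimator that remembers only a point of the discretized simplex and makes at most two updates per observation. For a fixed alphabet of $r\ge3$ symbols, with probabilities bounded away from zero, the optimal risk is $\Theta((N\log N)^{1/(r-1)}/N^2)$. It is attained by changing only the probabilities in the SDWE's update rule, and any such rule must give up both decoupling and reversibility.

The optimal trade-off between this accuracy and the time needed to recover from a change of environment remains open.
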